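\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Non-Parametric Cluster Significance Testing at the Gaussian Detection Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A significance test for clusters must say what a single cluster is. A Gaussian null is tractable, but a unimodal null is closer to the scientific question. We take as the null all distributions on $\R^p$ whose one-dimensional projections are unimodal, with no condition on moments or covariance. We construct a test whose size tends to zero uniformly over this class and over $p$. Now fix a Gaussian mixture that has a multimodal projection, and place it in $\R^p$ with a common but completely unknown covariance matrix. If it has two components, or any number of components in general position, we prove that the critical ratio $n/p$ for consistently rejecting the unimodal null equals the critical ratio for rejecting normality. For the mixture $\frac12N(\mu,I)+\frac12N(-\mu,I)$, a polynomial-time version of the test attains the exact boundary $|\mu|^4=\max(1,p/n)$, however $n$ and $p$ tend to infinity. In part of this range no procedure can find a bimodal projection. The test establishes that one exists without finding it.
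\end{abstract}

\noindent{\it Keywords:} Detection Boundary; Gaussian Mixture; High-Dimension, Low-Sample Size Data; Statistical Significance; Unimodality

\section{Introduction}

A clustering algorithm divides any data set it is given, so its output has to be compared with what a single population would produce. The SigClust test of Liu et al.\ (2008) takes that population to be Gaussian. Helgeson and Bair (2016) argued that it should only be required to be unimodal, since skewness and heavy tails are not evidence of subgroups. They built a reference distribution from unimodal estimates of the features, and found in simulations that it could compete with SigClust even with far more features than observations. Their analysis covers Gaussian data and Gaussian mixtures. It leaves two questions open. Can a powerful high-dimensional test be valid over a whole unimodal class? And how much more data does such a test need than a test of normality?

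There is reason to expect a price. When $p$ is comparable to $n$, the direction separating the clusters cannot be estimated consistently. Along an estimated direction the clusters are blurred by noise, and the blurred distribution may be unimodal even though it is visibly not normal. Removing the blur seems to require a model for the noise, which a non-parametric null does not supply.

We show that the blur can be removed without a model. Our test estimates the moments of a population projection that is never itself estimated. Three checks on inner products make this calculation reliable under every distribution. As a result the test is asymptotically valid, uniformly over all distributions with unimodal projections.

Our main theorem concerns multimodal Gaussian mixtures with a common unknown covariance matrix, having two components or any number in general position. For these, the unimodal null can be rejected at exactly the same critical ratio $n/p$ as the Gaussian null. The proof shows that a consistent test of normality implies the existence of a weakly informative clustering. It then shows that such a clustering, together with $o(n)$ further observations, suffices to reject unimodality. For two balanced spherical clusters we also obtain the boundary explicitly, including when $p\gg n$.

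Section 2 develops the test, states its properties and compares it with earlier work. Section 3 treats particular alternatives, and Section 4 discusses limitations. Proofs are in the Appendix.

\section{Methods}

\subsection{The Development of the Test}

A law on $\R$ is unimodal if its distribution function is convex to the left of some point and concave to the right of it. This class is closed under weak limits and under conditioning on intervals (Dharmadhikari and Joag-Dev, 1988). Let $\cU_p$ be the set of laws of random vectors $X\in\R^p$ for which $X\cdot v$ is unimodal for every $v$. The observations are independent with a common law, and we test

\medskip
\hspace{1.5cm}$H_0$: the law belongs to $\cU_p$.

\hspace{1.5cm}$H_a$: some projection of the law is not unimodal.
\medskip

The class $\cU_p$ is closed under affine maps. It contains every log-concave law, every multivariate $t$ law, and every linear transformation of independent symmetric unimodal features. It includes all the null examples simulated by Helgeson and Bair (2016).

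The test has two stages. The first $n$ observations are used, in any way, to choose an affine map of $\R^p$ and a vector $w$. We call this pair the \emph{pilot}. The map is applied to the remaining observations. We condition on the pilot and write $P$ for the law of a transformed observation $X$.

Starting from $w$, we generate better directions at the population level. The symbol $w$ is a \emph{term} of size one. If $t_1,\dots,t_s$ are terms and $s\ge0$, then $[t_1,\dots,t_s]$ is a term, whose size is one more than the sum of their sizes. Let $\cT_L$ be the finite set of terms of size at most $L$. When the expectations exist, put
\begin{equation}\label{rec}
v_w=w,\qquad v_{[t_1,\dots,t_s]}=\E\Big[X\prod_{i=1}^s(X\cdot v_{t_i})\Big].
\end{equation}
For example, $v_{[\,]}=\E X$, and $v_{[w]}=\E[XX^T]w$ is one step of the power method.

Let $\hat v_t$ be obtained by replacing each expectation in \eqref{rec} with an average over its own block of $m$ observations. In high dimensions $\hat v_t$ is far from $v_t$, but it is unbiased. The product of $X\cdot\hat v_t$ over $j$ independent copies of $\hat v_t$ is therefore unbiased for the $j$th moment of $X\cdot v_t$.

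Let $\cM_L\subset\R^L$ consist of the vectors of first $L$ moments of compactly supported unimodal laws. Fix $L$ and put $B=\exp(\sqrt{\log m})$. The procedure is as follows.

\begin{enumerate}
\item Compute the pilot and transform the second-stage observations.
\item For each $t\in\cT_L$ compute copies $\hat v_t^{(1)},\dots,\hat v_t^{(L)}$, never using a block twice.
\item Take two further blocks $X_1,\dots,X_m$ and $X_1',\dots,X_m'$. Stop without rejecting unless all of the following hold.
\begin{itemize}
\item[(C1)] Any two distinct second-stage observations have inner product at most $B\sqrt m$ in absolute value.
\item[(C2)] The matrix $(X_i\cdot X_j')_{i,j\le m}$ has operator norm at most $Bm$.
\item[(C3)] $|X\cdot\hat v|\le B$ whenever $\hat v$ is $w$ or a vector computed in step 2, intermediate vectors included, and $X$ is a second-stage observation not used in computing it.
\end{itemize}
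\item For coefficients $c=(c_t)_{t\in\cT_L}$ with $\|c\|_1\le L$, define $\hat\mu(c)\in\R^L$ by
\[
\hat\mu_j(c)=\frac1m\sum_{i=1}^m\prod_{a=1}^j\Big(X_i\cdot\sum_tc_t\hat v_t^{(a)}\Big).
\]
\item Reject $H_0$ if, for some such $c$, the sup-norm distance from $\hat\mu(c)$ to $\cM_L$ exceeds $1/L$.
\end{enumerate}

For fixed $L$ the second stage uses $O(m)$ observations. Step 5 involves a fixed number of variables, so the second stage runs in polynomial time. In the applications below $m=\lfloor n/\log n\rfloor$.

\subsection{Use with an Arbitrary Clustering Method}\label{pilot}

Suppose that some method assigns a label or score to each first-stage observation $x_1,\dots,x_n$. Center these scores and scale them to a unit vector $\ell\in\R^n$. Let $\bar x$ and $\hat S$ be the sample mean and covariance. We use one of the maps
\[
\text{(a)}\quad \tilde x=\hat S^{-1/2}(x-\bar x),\qquad\qquad
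\text{(b)}\quad \tilde x=(\tr\hat S/p)^{-1/2}(x-\bar x),
\]
together with $w=n^{-1/2}\sum_i\ell_i\tilde x_i$. If the map is undefined we do not reject. The scores may come from $k$-means, hierarchical clustering, a spectral method or anything else.

\subsection{Theoretical Properties}

We begin with validity. The first theorem assumes nothing about $P$. In particular, the vectors \eqref{rec} need not exist.

\begin{theorem}\label{T1}
For each $L$ there are $C,\kappa>0$, depending only on $L$, with the following property. For every $p$, $m$, $w$ and every law $P$ on $\R^p$, there are non-random vectors $v_t^*$ such that, with probability at least $1-Cm^{-\kappa}$, one of two things happens. Either a check fails, or for every $\|c\|_1\le L$ the vector $\hat\mu(c)$ is within $Cm^{-\kappa}$ of the first $L$ moments of $X\cdot\sum_tc_tv_t^*$ conditioned on a bounded interval of probability at least $1-Cm^{-\kappa}$.

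Consequently, whatever the pilot, the test has size $O(m^{-\kappa})$ over $\cU_p$, uniformly in $p$.
\end{theorem}

For power, write $M=\E XX^T$ and let $\|\cdot\|_q$ be the norm of $L^q(P)$. Let $D(\xi)$ be the L\'evy distance from the law of $\xi$ to the unimodal laws. It is positive exactly when $\xi$ is not unimodal. For a positive integer $A$, consider the conditions
\begin{equation}\label{reg}
\begin{gathered}
\|M\|\le A,\qquad \tr M^2\le Am\log m,\qquad \|X\cdot w\|_2\le A,\\
\|X\cdot v\|_q\le Aq\|X\cdot v\|_2\quad\text{for all $v$ and all $q\ge2$}.
\end{gathered}
\end{equation}
The last condition holds for mixtures of log-concave laws whose weights are bounded below.

\begin{theorem}\label{T2}
Suppose that \eqref{reg} holds and that $D(X\cdot\sum_{t\in\cT_A}c_tv_t)\ge1/A$ for some $\|c\|_1\le A$. For every fixed $L\ge L_0(A)$, the probability of rejection tends to one as $m\to\infty$, uniformly over all such $p$, $P$ and $w$.
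\end{theorem}

We next specify the alternatives for the main result. Let $F$ be a sub-Gaussian law on $\R^r$ with a density, mean zero and identity covariance. Let $\cA_p(F)$ be the set of all invertible affine images of the law of
\[
(Y,Z),\qquad Y\sim F,\quad Z\sim N(0,I_{p-r})\ \text{independent}.
\]
Thus the mean, the covariance and the position of the non-Gaussian subspace are all unknown. Every Gaussian mixture with a common nonsingular covariance has this form, with $Y$ the vector of standardized discriminant scores.

Following Tarpey and Flury (1996), a subspace $R\subset\R^r$ is \emph{self-consistent} if $\E[Y\mid P_RY]=P_RY$, where $P_R$ is the orthogonal projection. We use the following condition.

\medskip
\noindent(S)\quad\emph{Every nonzero self-consistent subspace contains a vector $a$ for which $a\cdot Y$ is not unimodal.}
\medskip

For $r=1$ this says only that $F$ is not unimodal. Section 3.1 shows that it holds for multimodal Gaussian mixtures in general position.

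Let $W\subset\R^n$ be spanned by the $r$ centered vectors of latent scores of the first-stage observations. Then $|P_W\ell|$ is the sample multiple correlation between $\ell$ and those scores. Any fixed positive correlation is enough.

\begin{theorem}\label{T3}
Let $F$ satisfy (S), let $\epsilon>0$, and let the data have a law in $\cA_p(F)$. Suppose that either
\begin{itemize}
\item[(a)] $n\ge(1+\epsilon)p$, or
\item[(b)] $n\ge\epsilon p$ and the covariance matrix has condition number at most $1/\epsilon$.
\end{itemize}
Use the corresponding pilot of Section \ref{pilot} and $m=\lfloor n/\log n\rfloor$. There is $L=L(F,\epsilon)$ such that, as $n\to\infty$,
\[
\Pr\big(|P_W\ell|\ge\epsilon\text{ and the test does not reject}\big)\to0,
\]
uniformly over these laws and over all methods of computing $\ell$ from the first stage.
\end{theorem}

Call a sequence of tests \emph{consistent} if its maximal errors of both kinds tend to zero. Let $\cN_p\subset\cU_p$ be the nonsingular normal laws. For $\mathcal H=\cN$ or $\cU$, define the critical ratio
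\[
\tau(\mathcal H,F)=\inf\{\tau:\ \text{some test of $\mathcal H_p$ against $\cA_p(F)$ with $\lceil\tau p\rceil$ observations is consistent as $p\to\infty$}\}.
\]
No invariance or other restriction is placed on the tests. Our main result is the following.

\begin{theorem}\label{T4}
If $F$ satisfies (S), then
\[
1\le\tau(\cN,F)=\tau(\cU,F)<\infty.
\]
\end{theorem}

\subsection{Existing Cluster Significance Testing Methods}

SigClust (Liu et al., 2008; Huang et al., 2015) is calibrated under a Gaussian null. Chakravarti et al.\ (2019) analyze its power in fixed dimension. Detection of high-dimensional mixtures against Gaussian nulls is studied by Verzelen and Arias-Castro (2017) and Banks et al.\ (2018). The lower bound in Theorem \ref{T5}(b) below is the second moment argument of the latter paper. Davis et al.\ (2021) study clustering with unknown covariance through the column space of the data, as we do in Appendix A4.

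Tests of shape often reduce the data to one dimension and then apply a method such as those of Silverman (1981) or Hartigan and Hartigan (1985); see Ahmed and Walther (2012). Dunn et al.\ (2021) give finite-sample valid tests of log-concavity and use random projections in higher dimensions. A uniform law of large numbers over half-spaces rejects $\cU_p$ once $n/p$ exceeds a large constant, but it does not identify the constant and says nothing when $p>n$. We know of no earlier test shown to attain a sharp high-dimensional boundary while remaining valid over a unimodal class.

Several of our tools have known sources. Unbiased products of inner products, combined with polynomial approximation of the inverse covariance, are used by Kong and Valiant (2018) to estimate the quality of a regression that cannot be learned. See also Robins et al.\ (2017) and Chen et al.\ (2024). Those results rest on distributional assumptions, whereas Theorem \ref{T1} replaces such assumptions by observable checks. The use of Stein's identity to remove Gaussian directions is due to Blanchard et al.\ (2006). The moment problem for unimodal laws goes back to Johnson and Rogers (1951). Deducing recovery from detection by truncating the likelihood ratio at small overlaps follows Mossel et al.\ (2024), who did this for block models.

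\section{Examples}

\subsection{Gaussian Mixtures with a Common Covariance}

Let $Y=S+G$, where $S$ takes finitely many values that affinely span $\R^r$, and $G$ is an independent centered nonsingular Gaussian vector. Standardize so that $\E Y=0$ and $\Cov Y=I$. Say that the mixture is in \emph{general position} if the centers have distinct projections on every eigenvector of $\Cov S$.

\begin{proposition}\label{P1}
Every mixture with $r=1$, and so every two-component mixture, is in general position. For given weights and centers, the standardized mixture is in general position for Lebesgue-almost every within-component covariance. A mixture in general position satisfies (S) if and only if it has a projection that is not unimodal.
\end{proposition}

Theorem \ref{T4} therefore applies to every bimodal two-component mixture, with any weights, and to almost every mixture with more components that has a multimodal projection.

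\subsection{Principal Components and Spherical Clusters}

The next statement needs no Gaussian structure, and it allows clusters with different shapes and covariances.

\begin{corollary}\label{C1}
Assume \eqref{reg}. Suppose that the two largest eigenvalues of $M$ satisfy $\lambda_1\ge1/A$ and $\lambda_2\le(1-1/A)\lambda_1$. Let $\xi$ be the projection of $X$ on the leading eigenvector, scaled so that $\|\xi\|_2=1$. If $D(\xi)\ge1/A$ and $|\E[\xi\,(X\cdot w)]|\ge1/A$, then for every sufficiently large fixed $L$ the power tends to one uniformly.
\end{corollary}

Indeed, $M^jw$ is one of the vectors \eqref{rec}. After division by $\lambda_1^j\E[\xi(X\cdot w)]$, the projection $X\cdot M^jw$ converges to $\xi$ in $L^2$ at a uniform geometric rate. Theorem \ref{T2} then applies.

Now let $P_\mu=\frac12N(\mu,I_p)+\frac12N(-\mu,I_p)$, and let $n,p\to\infty$ at any relative rate.

\begin{theorem}\label{T5}
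Fix $\epsilon>0$ and consider testing $\cU_p$ against $\{P_\mu:|\mu|\ge\theta\}$, where $\theta$ may depend on $n$ and $p$.
\begin{itemize}
\item[(a)] If $\theta^4\ge(1+\epsilon)\max(1,p/n)$, there is a consistent polynomial-time test, and it does not use $\theta$.
\item[(b)] If $\theta\le1$ or $\theta^4\le(1-\epsilon)p/n$, no test is consistent.
\item[(c)] Suppose that $p/n\to\gamma\in(0,\infty)$, that $\theta$ is fixed with $\theta^4<\theta^2+\gamma$, and that $\mu$ is uniform on the sphere of radius $\theta$. Choose a linear map of rank $o(p)$ from the $n$ observations in any way, even using their true labels. With probability tending to one, the image of $P_\mu$ under this map is log-concave.
\end{itemize}
\end{theorem}

The value $\theta^4=p/n$ is the spectral transition of Baik et al.\ (2005) and Paul (2007). For every $\gamma$ the range
\[
\max(1,\gamma)<\theta^4<\theta^2+\gamma
\]
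is nonempty. In this range, consider any procedure that chooses a low-dimensional linear projection from part of the data and applies a valid test of unimodality to the rest. By (c), its minimum power is asymptotically no greater than its level. By (a), unimodality can nevertheless be rejected with both errors tending to zero.

\subsection{An Example in Which the Critical Ratios Differ}

Condition (S) cannot be weakened to the existence of one multimodal projection. Let $F=F_1\otimes F_2$, where $F_1$ is the standardized uniform law. Let $F_2$ be a standardized sub-Gaussian law that is not unimodal and has $\chi^2$-divergence $\delta$ from $N(0,1)$. A small, rapid ripple on the normal density makes $\delta$ as small as we like.

The half-space test at the end of Appendix A4 detects $F_1$, so $\tau(\cN,F)$ is bounded independently of $\delta$. Now compare the log-concave law $F_1\otimes N(0,I_{p-1})$ with the alternative that places $F_2$ along a uniformly random direction of $\R^{p-1}$. Let $\rho$ be the inner product of two such directions, and let $\alpha_j$ be the Hermite coefficients of the density ratio of $F_2$. The likelihood ratio has second moment
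\[
\E\Big(1+\sum_{j\ge3}\alpha_j^2\rho^j\Big)^n\le\E e^{n\delta\rho^2}\le\Big(1-\frac{2n\delta}{p-1}\Big)^{-1/2}
\]
when $2n\delta<p-1$. Hence $\tau(\cU,F)\ge1/(2\delta)$.

\section{Discussion}

For the mixtures covered by Theorem \ref{T4}, replacing the Gaussian null by a unimodal one does not change the critical sample size to first order. The difficulty lies in obtaining a weakly informative direction. Once one is available, the shape of the population projections can be certified from a vanishing fraction of additional data.

Theorems \ref{T1} and \ref{T2} use only that the unimodal laws on the line are closed under weak limits and under conditioning on intervals. They therefore also give tests of the null that every projection is log-concave.

There are several limitations. We prove that the two critical ratios in Theorem \ref{T4} agree, but we do not compute their value. The pilot in that theorem is a posterior draw, which we do not claim can be computed efficiently. The constants in Theorem \ref{T1} are poor and the test uses many blocks, so it shows what is attainable and is not yet a procedure for small samples. We have not run simulations. Finally, $\cU_p$ is defined through projections, and notions of multivariate unimodality that are not preserved by projection are outside our results.

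\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

Throughout, $(f,g)$ is the inner product of $L^2(P)$, and $C$ is a constant that may change from line to line. We use the standard bounds $\sqrt a\pm\sqrt b+O_P(1)$ for the extreme singular values of an $a\times b$ Gaussian matrix, $a\ge b$ (Davidson and Szarek, 2001).

\subsection*{A1. Proof of Theorem \ref{T1}}

Call a quantity \emph{negligible} if it is at most $Cm^{-\kappa}$, with $C,\kappa>0$ depending only on $L$. A fixed power of $B$ times a negligible quantity is negligible. We may assume that $m$ is large. Let $\cC$ be the event that all checks pass. If $\Pr(\cC)$ is negligible there is nothing to prove, and Steps 1, 2 and 4 discard cases of this kind. Put
\[
k(x,y)=(x\cdot y)\,\one\{|x\cdot y|\le B\sqrt m\},\qquad Kh(x)=\E\,k(x,X)h(X).
\]

\emph{Step 1. We may assume that $\|Kg\|_2\le B^2$ whenever $|g|\le1$.}
Suppose that $\phi=Kg$ has $\|\phi\|_2>B^2$. By Hoeffding's inequality, except with probability $2/m$, each $\phi(X_i)$ is within $2B\sqrt{\log m}$ of $m^{-1}\sum_jk(X_i,X_j')g(X_j')$. On $\cC$ these $m$ averages have root mean square at most $B$, by (C1) and (C2). When both events occur,
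\[
m^{-1}\sum_i\phi(X_i)^2\le9B^2\log m<\tfrac12\|\phi\|_2^2.
\]
Since $0\le\phi^2\le B^2m$, Chernoff's bound gives this event probability at most $\exp(-B^2/8)$. So $\Pr(\cC)$ is negligible.

\emph{Step 2. We may assume that for every $|h|\le B^L$ there is a vector $v$ with $|X\cdot v-Kh(X)|\le m^{-1/8}$ outside a set of negligible probability.}
Call $(x,y)$ bad if $|x\cdot y|>B\sqrt m$. Let $H$ be the set of $x$ for which $(x,X)$ is bad with probability greater than $m^{-7/8}$. If $P(H)>m^{-7/8}$, then (C1) holds with probability at most $2\exp(-m^{1/8})$. So assume $P(H)\le m^{-7/8}$.

Let $\beta$ be the probability that two independent observations form a bad pair and both lie outside $H$. The number of such pairs $(X_i,X_j')$ has mean $m^2\beta$ and variance at most $m^2\beta(1+2m^{1/8})$. If $\beta>m^{-7/4}$, Chebyshev's inequality shows that (C1) holds with probability at most $3m^{-1/8}$. So assume $\beta\le m^{-7/4}$.

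Draw an auxiliary sample $U_1,\dots,U_{m'}$ from $P$, with $m'=\lceil m^{3/2}\rceil$, and put
\[
v=\frac1{m'}\sum_jh(U_j)\one\{U_j\notin H\}U_j.
\]
Except with probability $P(H)+m'\beta$, an independent $X$ satisfies
\[
X\cdot v=\frac1{m'}\sum_jk(X,U_j)h(U_j)\one\{U_j\notin H\}.
\]
Given $X$, the right side has mean within $B^{L+1}m^{-3/8}$ of $Kh(X)$ and standard deviation at most $B^{L+1}m^{-1/4}$. By Markov's inequality the claim holds on average over the auxiliary sample. It therefore holds for some realization.

\emph{Step 3. A clipped recursion.}
For a function $u$, let $\langle u\rangle=\max(-B,\min(u,B))$. Put $u_w(x)=\hat u_w(x)=x\cdot w$. For $t=[t_1,\dots,t_s]$, with block $U_1,\dots,U_m$, define recursively
\[
h=\prod_if_{t_i},\qquad\hat h=\prod_i\hat f_{t_i},\qquad u_t=Kh,\qquad\hat u_t=\frac1m\sum_jk(\cdot,U_j)\hat h(U_j).
\]
For all terms, set $f_t=\langle u_t\rangle$ and $\hat f_t=\langle\hat u_t\rangle$. The $f_t$ are non-random. By induction using (C1) and (C3), on $\cC$ we have $\hat f_t(X)=\hat u_t(X)=X\cdot\hat v_t$ at every second-stage observation not used in $\hat v_t$.

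Let $G_t$ be the event that $P(|\hat u|>B)\le m^{-3/4}$ for $\hat u_t$ and for every $\hat u$ used in building it. It depends only on the blocks used in $\hat v_t$. We claim that
\begin{equation}\label{weak}
e_t=\sup_{|g|\le1}\E\big[\one_{G_t}|(\hat f_t-f_t,g)|\big]
\end{equation}
is negligible, and that $\Pr(G_t)\|u_t-f_t\|_1$ is negligible when $t\ne w$.

Clearly $e_w=0$. Suppose the claim holds for $t_1,\dots,t_s$. The $\hat f_{t_i}$ are independent and bounded by $B$. Replacing them by the $f_{t_i}$ one at a time, and conditioning on the other factors, gives
\begin{equation}\label{prod}
\sup_{|g|\le1}\E\Big[\prod_i\one_{G_{t_i}}\,|(\hat h-h,g)|\Big]\le B^L\sum_ie_{t_i}\le\eta,
\end{equation}
where $\eta>0$ is negligible. For $|g|\le1$, the symmetry of $k$ gives
\[
(\hat u_t-u_t,g)=\Big\{\frac1m\sum_jKg(U_j)\hat h(U_j)-(Kg,\hat h)\Big\}+(Kg,\hat h-h).
\]
Given $\hat h$, the expression in braces is centered, with standard deviation at most $B^{L+2}/\sqrt m$ by Step 1. In the last term, split $Kg$ according to whether $|Kg|\le\eta^{-1/2}$. By \eqref{prod}, the bounded part contributes at most $\eta^{1/2}$ in expectation on $G_t$. The other part has $L^1$ norm at most $B^4\eta^{1/2}$ by Step 1, so it contributes at most $2B^{L+4}\eta^{1/2}$.

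On $G_t$ we also have $\|\hat f_t-\hat u_t\|_1\le B^{L+1}m^{1/2}m^{-3/4}$. Hence
\[
\sup_{|g|\le1}\E\big[\one_{G_t}|(\hat f_t-u_t,g)|\big]\quad\text{is negligible}.
\]
Take $g=\operatorname{sign}(u_t)\one\{|u_t|>B\}$. Because $|\hat f_t|\le B$, we have $\|u_t-f_t\|_1\le(u_t-\hat f_t,g)$. So $\Pr(G_t)\|u_t-f_t\|_1$ is negligible, and the triangle inequality then gives \eqref{weak}.

\emph{Step 4. Conclusion.}
Let $G$ be the intersection of the $G_t$ over all terms and copies. The block $X_1,\dots,X_m$ is independent of all the functions $\hat u$, so (C3) gives $\Pr(\cC\setminus G)\le C(1-m^{-3/4})^m$.

Let $\eta$ be a negligible upper bound for all the products $\Pr(G)\|u_t-f_t\|_1$, $t\ne w$. If $\Pr(G)\le\eta^{1/2}$, then $\Pr(\cC)$ is negligible. Otherwise $\|u_t-f_t\|_1\le\eta^{1/2}$ for $t\neq w$, and $P(|X\cdot w|>B)\le m^{-3/4}$. Step 2 now supplies vectors $v_t^*$, with $v_w^*=w$, such that every $|X\cdot v_t^*-f_t(X)|$ is negligible outside a set of negligible probability.

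For $j\le L$ and $t_1,\dots,t_j\in\cT_L$, apply the argument for \eqref{prod} to the independent functions $\hat f_{t_a}^{(a)}$, with $g=1$. Together with Chebyshev's inequality for the block $X_1,\dots,X_m$, it shows that
\[
\frac1m\sum_i\prod_a\hat f^{(a)}_{t_a}(X_i)-\E\prod_af_{t_a}(X)
\]
is negligible on $G$, except with negligible probability. There are boundedly many such averages. By multilinearity, on $\cC$ and except with negligible probability, $\hat\mu(c)$ is within a negligible distance of the moments of $f=\sum c_tf_t$, simultaneously for all $\|c\|_1\le L$.

Since $|f|\le LB$, the variable $\xi=X\cdot\sum c_tv_t^*$ leaves $J=[-LB-1,LB+1]$ with negligible probability. Its moments conditional on $\xi\in J$ differ negligibly from those of $f$. This proves the first assertion. If $P\in\cU_p$, the conditional law is unimodal, so its moment vector lies in $\cM_L$. The size bound follows. \qed

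\subsection*{A2. Proof of Theorem \ref{T2}}

Write $\Lambda_m$ for any bound of the form $C(\log m)^C$, with $C$ depending only on $A$ and $L$. Note that $\Lambda_m=o(B)$. In this proof put $f_t(x)=x\cdot v_t$, $\hat f_t(x)=x\cdot\hat v_t$ and $Kh(x)=x\cdot\E[Xh(X)]$. The operator $K$ is self-adjoint on $L^2(P)$, with norm $\|M\|$.

By \eqref{reg} and H\"older's inequality, the $L^4$ norm of a product of boundedly many linear functions is at most $C$ times the product of their $L^2$ norms. In particular, $\|f_t\|_2\le C$. Also,
\begin{equation}\label{quad}
\|X^TMX\|_q\le\sum_i\|X\cdot M^{1/2}e_i\|_{2q}^2\le Cq^2\tr M^2 ,
\end{equation}
where $e_i$ are the coordinate vectors.

\emph{The moments are estimated consistently.} We show by induction that
\begin{equation}\label{ind}
\E\|\hat f_t\|_2^2\le\Lambda_m,\qquad\sup_{\|g\|_2\le1}\E(\hat f_t-f_t,g)^2\le\Lambda_m/m.
\end{equation}
This is clear for $t=w$. For $t=[t_1,\dots,t_s]$, put $h=\prod f_{t_i}$ and $\hat h=\prod\hat f_{t_i}$. Conditioning on $\hat h$ gives
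\begin{align*}
\E\|\hat f_t\|_2^2&\le A^2\E\|\hat h\|_2^2+m^{-1}\|X^TMX\|_2\,\E\|\hat h\|_4^2,\\
\E(\hat f_t-f_t,g)^2&\le m^{-1}\E\|\hat h\,Kg\|_2^2+\E(Kg,\hat h-h)^2.
\end{align*}
Independence of the factors and \eqref{quad} bound every term except the last. For that term, replace the factors of $\hat h$ one at a time. Each resulting summand has the form $(\hat f_{t_i}-f_{t_i},g')$, where $g'$ is independent of $\hat f_{t_i}$. Since $g'$ is a product of linear functions, $\E\|g'\|_2^2\le\Lambda_m$. This proves \eqref{ind}.

The same replacement argument and Chebyshev's inequality show that $\hat\mu_j(c)-\E(\sum c_tf_t)^j\to0$ in probability.

\emph{The checks pass.} For independent $X,X'$, conditioning on $X'$ and using \eqref{quad} gives $\|X\cdot X'\|_q\le Cq^2(\tr M^2)^{1/2}$. Taking $q$ of order $\log m$ yields $\E\max(X\cdot X')^2\le m\Lambda_m$, where the maximum is over all second-stage pairs. So (C1) holds with probability tending to one. The same argument, with \eqref{reg} and \eqref{ind}, gives (C3).

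For (C2) we use the inequality of Rudelson (1999). For i.i.d.\ random vectors in any dimension,
\[
\E\Big\|\sum_{i\le m}\zeta_i\zeta_i^T\Big\|\le2m\|\E\zeta_1\zeta_1^T\|+C\log m\ \E\max_i|\zeta_i|^2.
\]
Let $\bX'$ have rows $X_j'$. With $\zeta_j=M^{1/2}X_j'$ we get $\E\|\bX'M\bX'^T\|\le m\Lambda_m$. With $\zeta_i=\bX'X_i$, conditionally on $\bX'$, we then get $\E\|(X_i\cdot X_j')\|^2\le m^2\Lambda_m$. So (C2) holds with probability tending to one.

\emph{The moments are separated from $\cM_L$.} The variable $\xi=\sum_{\cT_A}c_tf_t$ satisfies $\|\xi\|_q\le C(A)q$ and $D(\xi)\ge1/A$. We claim that there is $J$, depending only on $A$, such that the first $J$ moments of every such variable are at distance at least $2/J$ from $\cM_J$.

Otherwise there are such variables $\xi_J$, and unimodal variables $\xi_J'$, whose first $J$ moments differ by less than $2/J$. Along a subsequence, $\xi_J$ converges in law and in all moments to a limit with exponential tails. This limit is determined by its moments, so $\xi_J'$ converges to it as well. The limit is then unimodal, which contradicts $D(\xi_J)\ge1/A$. Take $L_0=\max(A,J)$. \qed

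\subsection*{A3. Proof of Theorem \ref{T3}}

\emph{The pilot.} Work first in the coordinates $(Y,Z)$. Identify the centered vectors of $\R^n$ with $\R^{n-1}$, and write the centered data as $[\bY,\bZ]$. Here $\bZ$ is standard Gaussian and independent of $\bY$, and $\bY^T\bY/n\to I$ in probability. By rotational invariance of $\bZ$, the singular values of $[\bY,\bZ]$ can be coupled within a factor $1+o_P(1)$ of those of a standard Gaussian matrix.

So with probability tending to one, the sample mean and the sample covariance in these coordinates are bounded in norm, and the trace of the latter lies between $p/2$ and $2p$. In case (a) its smallest eigenvalue is also bounded below. In both cases, with probability tending to one, the transformed law and its covariance $\Sigma$ satisfy
\begin{equation}\label{good}
C^{-1}I\preceq\Sigma\preceq CI,\qquad|\E X|\le C,\qquad|w|\le C.
\end{equation}
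These bounds imply \eqref{reg} for some $A=A(F,\epsilon)$.

Put $g=(X-\E X)\cdot\Sigma^{-1}w$. Since $Y=HX+\text{constant}$ for some matrix $H$,
\[
b:=\Cov(Y,g)=Hw=n^{-1/2}\sum_i\ell_iY_i.
\]
If $|P_W\ell|\ge\epsilon$, then $|b|\ge\epsilon/2$ apart from an event of vanishing probability. We may write $g=b\cdot Y+\sigma Z_0$, where $Z_0$ is a standard normal linear function of $Z$ and $|b|^2+\sigma^2\le C$. It remains to verify the hypothesis of Theorem \ref{T2}, uniformly over all $(p,P,w)$ with these properties.

\emph{Attainable functions.} Consider a family of affine functions indexed by such $(p,P,w)$. Call it \emph{attainable} if for every $\eta>0$ there is $A$ such that each member is within $\eta$ in $L^2(P)$ of a function
\[
c_0+X\cdot\sum_{t\in\cT_A}c_tv_t,\qquad|c_0|+\|c\|_1\le A.
\]
Attainable families are closed under linear combinations with bounded coefficients and under uniform $L^2$ limits.

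Let $K_0h=(X-\E X)\cdot\Cov(X,h)$. If $g_1,\dots,g_s$ are attainable, so is $K_0(g_1\cdots g_s)$. For functions of the displayed form this follows from \eqref{rec}, since $\Cov(X,h)=\E[Xh]-v_{[\,]}\E h$. It passes to limits by H\"older's inequality and \eqref{reg}.

Let $\Pi$ be the orthogonal projection onto centered linear functions. The operator $K_0$ vanishes on their orthogonal complement, and on them it has the spectrum of $\Sigma$. By \eqref{good}, uniformly,
\[
\Pi=\lim_j\{I-(I-K_0/C)^j\},\qquad g=C^{-1}\sum_{j\ge0}(I-K_0/C)^j\{(X-\E X)\cdot w\}.
\]
Thus $g$ is attainable, and so is $\Pi$ applied to any polynomial in attainable functions with fixed degree and bounded coefficients.

\emph{Removing the Gaussian part.} For a polynomial $\psi$, let $\psi_\sigma$ be the polynomial with $\E\psi_\sigma(y+\sigma Z_0)=\psi(y)$. Its coefficients are polynomials in $\sigma$. Stein's identity gives
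\[
\Pi\psi_\sigma(g)=\E[Y\psi(b\cdot Y)]\cdot Y+\sigma Z_0\,\E\psi'(b\cdot Y).
\]
Subtracting $g\,\E\psi'(b\cdot Y)$ shows that $a_\psi(b)\cdot Y$ is attainable, where
\[
a_\psi(b)=\E[Y\psi(b\cdot Y)]-b\,\E\psi'(b\cdot Y).
\]

Fix $b\ne0$ and suppose that $a_\psi(b)=0$ for all $\psi$. The component along $b$ then shows that $b\cdot Y$ has Gaussian moments, so it is Gaussian. The components orthogonal to $b$ show that the line through $b$ is self-consistent. Here we use that polynomials are dense in $L^2$ of a sub-Gaussian law. These two conclusions contradict (S). So some $a_\psi(b)$ is nonzero.

\emph{Reaching a multimodal direction.} Let $R$ be the smallest subspace that contains this vector and is closed under all the operations
\[
(a_1,\dots,a_s)\mapsto\E\Big[Y\prod_i(a_i\cdot Y)\Big].
\]
These operations preserve attainability, because $\Pi\prod_i(a_i\cdot Y)=\E[Y\prod_i(a_i\cdot Y)]\cdot Y$. For $e\perp R$, the variable $e\cdot Y$ is orthogonal to every polynomial in $P_RY$. Hence $R$ is self-consistent. By (S) it contains $a$ with $D(a\cdot Y)>0$.

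The vector $a$ is produced from $b$ by finitely many operations and linear combinations. Applying the same ones to $b'$ defines a continuous map $a(b')$. So $D(a(b')\cdot Y)$ is bounded below in a neighborhood of $b$, and $a(b')\cdot Y$ is attainable there. Finitely many such neighborhoods cover $\{\epsilon/2\le|b|\le C\}$. Finally, $D$ is unchanged by translation and is uniformly continuous with respect to $L^2$ distance. The hypothesis of Theorem \ref{T2} therefore holds with a single $A$. \qed

\subsection*{A4. Proof of Theorem \ref{T4}}

Let $n=\lceil\tau p\rceil$ with $\tau>1$, and put $N=n-1$. Regard the centered data as an $N\times p$ matrix with column space $E$. Under $\cN_p$, the space $E$ is uniform among $p$-dimensional subspaces of $\R^N$. Under every law in $\cA_p(F)$, given the centered latent matrix $\bY$, it is uniform among those that contain the column space $W$ of $\bY$.

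\begin{lemma}\label{L1}
If there is a consistent test of $\cN_p$ against $\cA_p(F)$, then there is one that depends only on $E$.
\end{lemma}

\emph{Proof.} We use the Hunt--Stein theorem: in a dominated problem invariant under an amenable group, any test can be replaced by an invariant one whose maximal errors are no larger (Lehmann and Romano, 2005, Section 8.5; Bondar and Milnes, 1981). The affine group is not amenable, but its solvable subgroup of triangular affine maps is. So there is a consistent test $\phi$ that depends only on the flag $E_1\subset\dots\subset E_p=E$ spanned by the successive columns.

Let $\bar\phi(E)$ be the average of $\phi$ over uniform flags in $E$. It has the same size as $\phi$, because under $\cN_p$ the flag is uniform. To find its power, we generate a uniform flag in a uniform $E\supset W$, and compare this experiment with a mixture of alternatives.

Given $\bY$, take independent $z_i\sim N(0,I_N)$ and form the columns
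\[
x_{i+1}=\bY a_i+z_i\quad(0\le i<p-r),\qquad x_{i+1}=\bY a_i\quad(p-r\le i<p).
\]
For $0\le i\le p-r$, put $k=p-r-i+1$, $\bY_i=(I-P_{E_i})\bY$ and
\[
\Omega_i=(\bY_i^T\bY_i)^{-1},\qquad\hat\Omega_i=\frac{I+\sum_{j<i}a_ja_j^T}{N-i-r-1}.
\]
For $i<p-r$, take independent $\beta_i\sim\operatorname{Beta}(\frac{k-1}2,\frac{N-p}2)$ and put $s_i=1/\beta_i-1$.

In \emph{scheme U}, draw $a_i\sim N(0,s_i\Omega_i)$ for $i<p-r$, and draw the last $r$ vectors independently from $N(0,\Omega_{p-r})$. \emph{Scheme V} is the same with $\hat\Omega$ in place of $\Omega$. In scheme V the $a_i$ are independent of $\bY$ and the $z_i$. Scheme V is therefore a mixture of laws in $\cA_p(F)$, and $\E_V\phi\to1$.

\emph{Scheme U gives the required flag.} For $i<p-r$, consider $\sqrt{\beta_i}(I-P_{E_i})x_{i+1}$. Its component in the column space of $\bY_i$ is standard Gaussian. Its remaining component is independent and isotropic in $(E_i+W)^\perp$, with squared length $\beta_i\chi^2_{N-i-r}\sim\chi^2_{p-i-r}$. This is the law of a standard Gaussian vector in $E\cap E_i^\perp$, when $E$ is uniform among the spaces containing $E_i+W$. The last $r$ residuals are standard Gaussian in the column space of $\bY_{p-r}$. Hence the power of $\bar\phi$ is $\E_U\phi$.

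\emph{The two schemes are close.} Let $\varepsilon_i=\|\Omega_i^{-1/2}\hat\Omega_i\Omega_i^{-1/2}-I\|_F$. We claim that, under U,
\begin{equation}\label{eps}
\sum_i\varepsilon_i^2=O_P(1),\qquad\max_i\varepsilon_i=o_P(1).
\end{equation}

Under U, the matrix $\Omega_i^{-1}$ can be represented as $T^T(\sum_{j=i+1}^pg_jg_j^T)T$. Here the $g_j$ are standard Gaussian in $\R^r$, and $T=(\sum_{j\le p}g_jg_j^T)^{-1/2}(\bY^T\bY)^{1/2}$ has singular values of order one. The sum has $k+r-1$ terms, so the strong law of large numbers controls it simultaneously for all $k$. Also $s_i$ is distributed as $\chi^2_{N-p}/\chi^2_{k-1}$, and $\Pr(\chi_j^2<j\delta)\le(e\delta)^{j/2}$. Thus, with probability arbitrarily close to one if $Q$ is a large constant,
\begin{equation}\label{loc}
(Qk)^{-1}I\preceq\Omega_i\preceq(Q/k)I,\qquad1+s_i\le Qn/k\qquad\text{for all }i.
\end{equation}

The rank-one update formula gives $\Omega_{i+1}=\Omega_i+y_iy_i^T/\chi^2_d$. Here $d=N-i-r$ and $y_i=a_i+\Omega_i^{1/2}\zeta$, where $\zeta\sim N(0,I_r)$ and $\chi_d^2$ are independent of each other, of $a_i$ and of the past. So $\Delta_i=(N-i-r-1)(\Omega_i-\hat\Omega_i)$ satisfies
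\[
\Delta_{i+1}-\Delta_i=\Big(\frac{d-2}{\chi_d^2}-1\Big)y_iy_i^T+\big(y_iy_i^T-a_ia_i^T-\Omega_i\big).
\]
These increments have conditional mean zero. Since $d$ is of order $n$, as long as \eqref{loc} holds their conditional second moment is at most
\[
C\big\{n^{-1}(1+s_i)^2+(1+s_i)\big\}\|\Omega_i\|^2\le C_Q\,n/k^3.
\]
Stop at the first failure of \eqref{loc}. The stopped martingale satisfies $\E\|\Delta_i-\Delta_0\|_F^2\le C_Qn/k^2$, and $\Delta_0=O_P(n^{-1/2})$. On the event \eqref{loc} we have $\varepsilon_i\le C_Qk\|\Delta_i\|_F/n$. Summing over $i$ proves the first part of \eqref{eps}. Doob's inequality on dyadic ranges of $k$ gives $\max_i\varepsilon_i^2=O_P(n^{-1}\log p)$, which proves the second.

Now let scheme U$'$ follow U until the first $i$ at which $\varepsilon_i>1/2$ or $\sum_{j\le i}\varepsilon_j^2>Q$, and follow V from then on. By \eqref{eps}, the limiting total variation distance between U and U$'$ is arbitrarily small for large $Q$. When $\varepsilon_i\le1/2$, the two laws of $a_i$ have Kullback--Leibler divergence at most $C\varepsilon_i^2$. The chain rule therefore bounds the divergence of U$'$ from V by $CQ$. So $\E_V(1-\phi)\to0$ implies $\E_{U'}(1-\phi)\to0$. Letting $Q\to\infty$ gives $\E_U\phi\to1$. \qed

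\begin{lemma}\label{L2}
Suppose that some consistent test of $\cN_p$ against $\cA_p(F)$ depends only on $E$. Let $W'$ be drawn from the conditional law of $W$ given $E$. There is $\epsilon>0$ such that, under $\cA_p(F)$, $\Pr(\|P_WP_{W'}\|_F>\epsilon)\to1$.
\end{lemma}

\emph{Proof.} Since $F$ has a density, $W$ has a density $\omega$ with respect to the uniform law on $r$-dimensional subspaces. The likelihood ratio of $E$ is $\Lambda(E)=\int\omega(V)\,dV$, the average over the $r$-dimensional subspaces $V\subset E$. Given $E$, the space $W'$ has density $\omega/\Lambda$.

Under the alternative $\Lambda\to\infty$ in probability. Indeed, for the consistent test $\bar\phi$ and any $Q$, we have $\Pr_1(\Lambda\le Q)\le\E_1(1-\bar\phi)+Q\,\E_0\bar\phi$.

Let $\Lambda_\epsilon$ be the part of the integral in which $\|P_WP_V\|_F\le\epsilon$. Then
\[
\Pr(\|P_WP_{W'}\|_F\le\epsilon)=\E_1[\Lambda_\epsilon/\Lambda].
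\]
Because $\Lambda_\epsilon\le\Lambda$, it suffices to show that $\E_1\Lambda_\epsilon=O(1)$ for some $\epsilon>0$.

For subspaces $W,V$, let $R$ be the $r\times r$ matrix of inner products between orthonormal bases, so that $\|R\|_F=\|P_WP_V\|_F$. For independent uniform frames in $\R^d$, its density is proportional to $\det(I-RR^T)^{(d-2r-1)/2}$ (Eaton, 1989, Chapter 7).

Compare two uniform subspaces of a common uniform $E$ with two independent uniform subspaces of $\R^N$. Both joint laws are orthogonally invariant, so their density ratio is $c\,\det(I-RR^T)^{-(N-p)/2}$. Here $c\le1$, because the determinant factor is at least one. Consequently
\begin{equation}\label{far}
\E_1\Lambda_\epsilon\le\E\Big[\exp\Big\{\frac{(N-p)\|R\|_F^2}{2(1-\epsilon^2)}\Big\}\one\{\|R\|_F\le\epsilon\}\Big],
\end{equation}
where $W$ and $V$ now come from two independent samples $(Y_i)$ and $(Y_i')$ from $F$. In this case
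\[
R=\hat S^{-1/2}\Big(n^{-1}\sum_iY_iY_i'^T-\bar Y\bar Y'^T\Big)\hat S'^{-1/2},
\]
with $\hat S,\hat S'$ the two sample covariances.

For every $\delta>0$ there are $\epsilon,C>0$ such that
\begin{equation}\label{tail}
\Pr(\|R\|_F>t)\le C\exp\{-(1-\delta)nt^2/2\},\qquad0\le t\le\epsilon.
\end{equation}
To see this, fix a small $\delta'>0$. By sub-Gaussianity, the probability that $\hat S$ or $\hat S'$ has an eigenvalue below $1-\delta'$, or that $|\bar Y||\bar Y'|>\delta't$, is at most $Ce^{-c'n}+Ce^{-c'nt}$ for some $c'>0$. For small $t$ this is at most $Ce^{-nt^2/2}$. For $\|H\|_F=1$, the variable $Y^THY'$ is centered, has variance one, and is uniformly sub-exponential. Bernstein's inequality and a union bound over a finite $\delta'$-net of such $H$ now give \eqref{tail}.

Since $(N-p)/n\le1-1/\tau$, we can choose $\delta$ and then $\epsilon$ so that $(N-p)/(1-\epsilon^2)\le(1-2\delta)n$. Integrating \eqref{tail} then shows that \eqref{far} is bounded. \qed

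\medskip
\emph{Proof of the theorem.} First suppose that $n\le p-r$. Consider data $[\eta\bY,\bZ]O$, without centering, where $O$ is a uniform orthogonal matrix. Their law is determined by the law of $\eta^2\bY\bY^T+\bZ\bZ^T$. The Wishart matrix $\bZ\bZ^T$ has a density. So as $\eta\to0$, the data converge in total variation to the same limit whether the rows of $\bY$ have law $F$ or are Gaussian. No test is consistent, and $\tau(\cN,F)\ge1$.

Next, by (S) there is $\delta>0$ such that every law in $\cA_p(F)$ differs from every law in $\cU_p$ by at least $\delta$ on some half-space. The empirical measure is within $C\sqrt{p/n}+o_P(1)$ of the true law, uniformly over half-spaces. Rejecting when it is more than $\delta/2$ from every null law is therefore consistent once $n/p$ is large enough. So $\tau(\cN,F)\le\tau(\cU,F)<\infty$.

Finally, let $\tau>\tau(\cN,F)$. By Lemmas \ref{L1} and \ref{L2}, from $n=\lceil\tau p\rceil$ observations we can compute a space $W'$ with $\|P_WP_{W'}\|_F>\epsilon$ with probability tending to one. On that event, some member $\ell$ of any orthonormal basis of $W'$ has $|P_W\ell|\ge\epsilon/\sqrt r$. Run the test with pilot (a) for each of the $r$ basis vectors, and reject if any run rejects. By Theorems \ref{T1} and \ref{T3}, this is a consistent test of $\cU_p$ that uses $n+o(n)$ observations. Hence $\tau(\cU,F)\le\tau$. \qed

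\subsection*{A5. Proof of Proposition \ref{P1}}

The case $r=1$ is immediate. General position means that each difference of two centers is a cyclic vector for $\Cov S$ after standardization.

Before standardization, choose coordinates in which $\Cov S=I$, and let $\Sigma=\Cov Y$. Standardization multiplies vectors by $\Sigma^{-1/2}$ and turns $\Cov S$ into $\Sigma^{-1}$. The requirement is thus that each of finitely many fixed nonzero vectors be cyclic for $\Sigma^{-1}$. This fails only on the zero set of a nonzero polynomial in the entries of $\Sigma^{-1}$, which proves the second assertion.

For the last assertion it suffices to show that $\R^r$ is the only nonzero self-consistent subspace. Let $R\ne\{0\}$ be self-consistent and let $e\perp R$. For $t\in R$ we have $\E[(e\cdot Y)e^{t\cdot Y}]=0$, that is,
\[
e^T(I-\Cov S)t+\frac{\E[(e\cdot S)e^{t\cdot S}]}{\E e^{t\cdot S}}=0.
\]
The first term is linear in $t$ and the second is bounded, so both vanish. The first then shows that $R$ is invariant under $\Cov S$. Hence $R$ contains an eigenvector $t$.

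The centers $s_j$ have distinct values $t\cdot s_j$, so the functions $\lambda\mapsto e^{\lambda t\cdot s_j}$ are linearly independent. The vanishing of the second term therefore forces $e\cdot s_j=0$ for all $j$. Thus $e=0$. \qed

\subsection*{A6. Proof of Theorem \ref{T5}}

\emph{(a)} Write $\theta$ for the actual value of $|\mu|$, and put $u=\mu/\theta$. It suffices to give a test that uses $n+o(n)$ observations, since we may start from a slightly smaller $n$ and decrease $\epsilon$.

In a basis beginning with $u$, the data matrix is $\bX=[y,\bZ]$. Here $\bZ$ is standard Gaussian and independent of $y$, and $|y|^2=n(1+\theta^2)+O_P(\theta\sqrt n)$. Let $\lambda$ be the top eigenvalue of $\bX^T\bX$, with unit eigenvector $w$. Put $\varrho=\sqrt{np}/(n\theta^2)$, so that $\varrho\le(1+\epsilon)^{-1/2}$.

Rotate $y$ to the first coordinate axis of $\R^n$. By further rotations that fix this axis, reduce $\bZ$ to lower bidiagonal form, with diagonal $\chi_{p-1},\chi_{p-2},\dots$ and subdiagonal $\chi_{n-1},\chi_{n-2},\dots$ (Silverstein, 1985; Bloemendal and Vir\'ag, 2013). For fixed $k$, the leading $k\times k$ block of $\bX\bX^T$ is then
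\[
(n+p)I+n\theta^2\{e_1e_1^T+\varrho J+o_P(1)\},
\]
where $J$ has ones next to the diagonal and zeros elsewhere. The Rayleigh quotient at $(1,\varrho,\dots,\varrho^{k-1})$, with $k$ large, gives
\[
\lambda\ge n+p+n\theta^2\{1+\varrho^2-o_P(1)\}.
\]
On the other hand, $\|\bZ\|^2\le n+p+n\theta^2\{2\varrho+o_P(1)\}$ and $\lambda\le|y|^2+\|\bZ\|^2$. So for some $c>0$, with probability tending to one,
\[
\lambda-\|\bZ\|^2\ge cn\theta^2,\qquad cn\theta^2\le\lambda-p\le Cn\theta^2.
\]
Write $w=\bX^Ts/\sqrt\lambda$ with $|s|=1$. Then $1-(w\cdot u)^2=|\bZ^Ts|^2/\lambda\le\|\bZ\|^2/\lambda$, and so
\[
\theta^2(w\cdot u)^2\ge\frac{cn\theta^4}{p+Cn\theta^2}\ge c'>0.
\]
Thus $X\cdot w$ has correlation bounded away from zero with $X\cdot u$.

For the pilot, divide the observations by $\{(\lambda-p)/n\}^{1/2}$, and do not reject if $\lambda\le p$. Rescale $w$ so that $X\cdot w$ has empirical second moment one on $m$ further observations. Then $M$ has top eigenvalue of order one, its other eigenvalues are at most half as large, and $\tr M^2\le C(1+p/\theta^4)\le Cn$.

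The leading score $\xi$ has the law of $(\pm\theta+Z_0)/\sqrt{1+\theta^2}$, with a fair sign and $Z_0\sim N(0,1)$. This law is not unimodal for $\theta>1$, nor is its limit as $\theta\to\infty$. By compactness, $D(\xi)$ is bounded below. Corollary \ref{C1} and Theorem \ref{T1} complete the proof.

\emph{(b)} If $|\mu|\le1$, then $P_\mu$ is log-concave and belongs to the null. Otherwise take $\mu$ uniform on the sphere of radius $\theta$, and let $\rho$ be the inner product of two independent uniform unit vectors. Since $\E\rho^{2j}\le(2j-1)!!/p^j$, the likelihood ratio with respect to $N(0,I)$ has second moment
\[
\E\cosh(\theta^2\rho)^n\le\E e^{n\theta^4\rho^2/2}\le(1-n\theta^4/p)^{-1/2}.
\]
This is bounded, so no test is consistent.

\emph{(c)} Given the labels, the signed sample mean $\bar\mu\sim N(\mu,I/n)$ is sufficient for $\mu$. Put $e=\bar\mu/|\bar\mu|$. Then $(\mu\cdot e)^2\to\theta^4/(\theta^2+\gamma)<1$ in probability.

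Given the data and labels, the component $\mu_\perp$ of $\mu$ orthogonal to $e$ is isotropic in $e^\perp$. If $V$ is the row space of the chosen map, then $\E|P_V\mu_\perp|^2=o(1)$, because $\dim V=o(p)$. So $|P_V\mu|<1$ with probability tending to one. On that event the projection of $P_\mu$ onto $V$ is log-concave, and so is its image under the map. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmed, M. O. and Walther, G. (2012). Investigating the multimodality of multivariate data with principal curves. \emph{Comput. Statist. Data Anal.} 56, 4462--4469.

Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64, 4872--4894.

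Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and M\"uller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. \emph{J. Mach. Learn. Res.} 7, 247--282.

Bloemendal, A. and Vir\'ag, B. (2013). Limits of spiked random matrices I. \emph{Probab. Theory Related Fields} 156, 795--825.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z. Wahrsch. Verw. Gebiete} 57, 103--128.

Chakravarti, P., Balakrishnan, S. and Wasserman, L. (2019). Gaussian mixture clustering using relative tests of fit. arXiv:1910.02566.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.

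Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Dharmadhikari, S. and Joag-Dev, K. (1988). \emph{Unimodality, Convexity, and Applications}. Academic Press.

Dunn, R., Gangrade, A., Wasserman, L. and Ramdas, A. (2021). Universal inference meets random projections: a scalable test for log-concavity. arXiv:2111.09254.

Eaton, M. L. (1989). \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics.

Hartigan, J. A. and Hartigan, P. M. (1985). The dip test of unimodality. \emph{Ann. Statist.} 13, 70--84.

Helgeson, E. S. and Bair, E. (2016). Non-parametric cluster significance testing with reference to a unimodal null distribution. arXiv:1610.01424.

Huang, H., Liu, Y., Yuan, M. and Marron, J. S. (2015). Statistical significance of clustering using soft thresholding. \emph{J. Comput. Graph. Statist.} 24, 975--993.

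Johnson, N. L. and Rogers, C. A. (1951). The moment problem for unimodal distributions. \emph{Ann. Math. Statist.} 22, 433--439.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

Liu, Y., Hayes, D. N., Nobel, A. and Marron, J. S. (2008). Statistical significance of clustering for high-dimension, low-sample size data. \emph{J. Amer. Statist. Assoc.} 103, 1281--1293.

Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 1617--1642.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Higher order estimating equations for high-dimensional models. arXiv:1512.02174.

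Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164, 60--72.

Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. \emph{J. Roy. Statist. Soc. B} 43, 97--99.

Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Ann. Probab.} 13, 1364--1368.

Tarpey, T. and Flury, B. (1996). Self-consistency: a fundamental concept in statistics. \emph{Statist. Sci.} 11, 229--243.

Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. \emph{Ann. Statist.} 45, 1920--1950.
\endgroup

\end{document}
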